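# A short convergence proof for variable metric proximal SVRG in nonconvex nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the variable metric proximal stochastic variance reduced gradient method (VM-SVRG) of Yu, Liu, Dai and Sun, which minimizes an average of smooth nonconvex functions plus a convex regularizer. Its sublinear convergence, and the linear convergence of its restarted form under the proximal Polyak-Łojasiewicz inequality, are both derived from one estimate for an outer iteration. In this estimate the error terms are bounded by minus a sum of squares. The proof uses no Lyapunov function, no weighted Young inequality and no comparison between the stochastic and the exact proximal points. It also admits larger metrics and lowers the constant in the sublinear rate from 6 to 2.

2020 *Mathematics Subject Classification.* Primary: 90C06; Secondary: 90C26, 90C30.

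*Key words and phrases.* Nonconvex composite optimization, variance reduction, variable metric, gradient mapping, proximal Polyak-Łojasiewicz inequality.

## 1. Introduction

Consider the problem

$$\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

in which the $f_i$ are smooth but need not be convex, and $R$ is convex but need not be smooth. Regularized empirical risk minimization is the standard example.

For large $n$, the stochastic variance reduced gradient (SVRG) method [3] and its proximal version [11] save work by evaluating $\nabla F$ only at occasional snapshots. Reddi et al. [8] analyzed the proximal version for nonconvex $f_i$. They compare each iterate with the point that an exact proximal gradient step would give, and they control the distance to the snapshot by a Lyapunov function with recursively defined coefficients. Li and Li [6] removed the Lyapunov function and later shortened their argument [7]. Theirs is the simplest analysis known to us. It relies on Young's inequality with tuned weights and on a separate estimate relating the two proximal points to the gradient error.

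Yu, Liu, Dai and Sun [13] proposed VM-SVRG, which has a variable metric, nonuniform sampling and inner loops of random length. Their main result [13, Theorem 3.4] bounds the expected squared gradient mapping after $T$ steps by $6(P(w^0)-P(w_*))/T$, and its proof follows the pattern of [8]. A second Lyapunov argument gives linear convergence under the proximal Polyak-Łojasiewicz (PL) inequality [13, Theorems 3.7 and 3.8].

We obtain all three theorems from one short lemma. Progress is measured by the optimal *value* of the proximal subproblem. This value is concave in the gradient, so an unbiased gradient estimate can only improve it on average. What remains is the inner product of the gradient error with the step. If $\delta_t$ is the root mean square length of step $t$, this term contributes at most a multiple of $\sum_{s<t}\delta_s\delta_t$. The proximal term supplies the squares that turn these products into $-\frac12\sum_{s<t}(\delta_s-\delta_t)^2$.

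Several ingredients are known. The subproblem value is the quantity that defines the proximal PL inequality [4, 9], and Fatkhullin and He [1] use it as a stationarity measure that dominates the gradient mapping. Inequality (6) below and the concavity step occur in the proof of [13, Theorem 3.7], where they feed a Lyapunov argument. Charging gradient errors to earlier step lengths is familiar from recursive gradient estimators [5, 10, 12]. Our contribution is to finish the estimate with a sum of squares and to deduce every convergence theorem of [13] from it.

Section 2 recalls the method. Section 3 contains the proofs and compares them with earlier ones, and Section 4 concludes.

## 2. The VM-SVRG method

For a symmetric positive definite matrix $A$, write $\|z\|_A^2=z^TAz$ and

$$\operatorname{prox}_R^A(w)=\arg\min_y\Big\{\tfrac12\|y-w\|_A^2+R(y)\Big\}.$$

The Euclidean norm is $\|\cdot\|$ and the identity matrix is $\mathbb I_d$.

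> **Algorithm 1** VM-SVRG$(w^0,m,b,U_0)$ [13]
>
> **Input:** $\tilde w_0=w^0$, positive integers $m,b,K$, a metric $U_0$, and positive probabilities $\Omega=\{q_1,\dots,q_n\}$.
>
> For $k=0,\dots,K-1$:
>
> 1. Put $w_0^k=\tilde w_k$ and draw $t_k$ uniformly from $\{1,\dots,m\}$.
> 2. For $t=0,\dots,t_k-1$, draw $i_1,\dots,i_b$ independently from $\Omega$ and put
> $$v_t^k=\nabla F(\tilde w_k)+\frac1b\sum_{j=1}^b\frac{\nabla f_{i_j}(w_t^k)-\nabla f_{i_j}(\tilde w_k)}{nq_{i_j}},\qquad w_{t+1}^k=\operatorname{prox}_R^{U_k^{-1}}(w_t^k-U_kv_t^k).$$
> 3. Put $\tilde w_{k+1}=w_{t_k}^k$ and compute $U_{k+1}$ from the history.
>
> **Output:** $w_a$, drawn uniformly from the $T=\sum_kt_k$ iterates $w_t^k$ with $0\le t<t_k$.

We write $U_a$ for the metric of the outer iteration that contains $w_a$. In [13], $U_k$ is a diagonal Barzilai-Borwein matrix whose diagonal entries are at least a fixed $\underline\alpha>0$, and $u_k^{\max}$ denotes the largest of them. The particular rule plays no role here. Any deterministic rule producing symmetric positive definite matrices is allowed.

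Since $T$ appears in the bounds, all expectations are conditional on the lengths $t_k$, which are independent of the sampled indices. The results therefore hold for every fixed choice of lengths in $\{1,\dots,m\}$, including $t_k\equiv m$. Averaging over the lengths gives the same bounds with $\mathbb E[1/T]$ in place of $1/T$.

## 3. Convergence analysis

The hypotheses are those of [13].

**Assumption 1.** *$R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex.*

**Assumption 2.** *For each $i$, the gradient $\nabla f_i$ is Lipschitz continuous with constant $L_i>0$.*

Let $w_*$ be a solution of (1). We take $w^0\in\operatorname{dom}R$, since otherwise the rate bounds are trivial. All iterates then lie in $\operatorname{dom}R$, and every expectation is a finite sum of finite terms. Put

$$L=\frac1n\sum_{i=1}^nL_i,\qquad L_\Omega=\max_i\frac{L_i}{nq_i},\qquad \sigma=\frac{L_\Omega}{\sqrt b}.$$

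Then $F$ is $L$-smooth, and $L=\sum_iq_i\frac{L_i}{nq_i}\le L_\Omega$. Our condition on the metrics is

$$U_k^{-1}\succeq\big(L+(m-1)\sigma\big)\mathbb I_d\quad\text{for all }k.\tag{2}$$

The parameters of [13] satisfy it. Indeed, if $b\le n^{2/3}$ and $m=\lfloor n/b\rfloor$, then both $L$ and $(m-1)\sigma$ are at most $L_\Omega n/b^{3/2}$. Hence (2) holds whenever

$$u_k^{\max}\le \frac{b^{3/2}}{2L_\Omega n}.\tag{3}$$

Theorem 3.4 of [13] assumes (3) with 3 in place of 2 in the denominator, and Theorems 3.7 and 3.8 assume it with 6.

### 3.1. Sublinear convergence

Let $\mathbb E_t$ denote expectation given the history up to $w_t^k$. Given this history, the $b$ summands in $v_t^k$ are independent. Each has mean $\nabla F(w_t^k)-\nabla F(w_0^k)$ and norm at most $L_\Omega\|w_t^k-w_0^k\|$. Since a variance is at most the second moment,

$$\mathbb E_t[v_t^k]=\nabla F(w_t^k),\qquad \mathbb E_t\|v_t^k-\nabla F(w_t^k)\|^2\le\sigma^2\|w_t^k-w_0^k\|^2.\tag{4}$$

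For $w\in\operatorname{dom}R$ and $g\in\mathbb R^d$, define

$$D_U(w,g)=-2\min_{z}\Big\{g^Tz+\tfrac12\|z\|_{U^{-1}}^2+R(w+z)-R(w)\Big\},\tag{5}$$

and abbreviate $D_U(w)=D_U(w,\nabla F(w))$. Completing the square shows that the minimum is attained at $z=\operatorname{prox}_R^{U^{-1}}(w-Ug)-w$. The function $D_U(w,\cdot)$ is convex, being a maximum of affine functions.

**Lemma 3.1.** *Under Assumptions 1 and 2 and condition (2), every outer iteration satisfies*

$$\sum_{t=0}^{t_k-1}\mathbb E\big[D_{U_k}(w_t^k)\big]\le2\,\mathbb E\big[P(\tilde w_k)-P(\tilde w_{k+1})\big].$$

*Proof.* Drop the index $k$ from $w_t^k$, $v_t^k$ and $U_k$, and put

$$z_t=w_{t+1}-w_t,\qquad e_t=\nabla F(w_t)-v_t,\qquad \delta_t=\big(\mathbb E\|z_t\|^2\big)^{1/2}.$$

Since $F$ is $L$-smooth and $z_t$ attains the minimum defining $D_U(w_t,v_t)$,

$$\begin{aligned}P(w_{t+1})-P(w_t)&\le(v_t+e_t)^Tz_t+\tfrac L2\|z_t\|^2+R(w_{t+1})-R(w_t)\\&=-\tfrac12D_U(w_t,v_t)+e_t^Tz_t-\tfrac12\big(\|z_t\|_{U^{-1}}^2-L\|z_t\|^2\big).\end{aligned}\tag{6}$$

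We take the expectation of the three terms in turn. For the first, $w_t$ and $U$ are fixed under $\mathbb E_t$, so Jensen's inequality and (4) give $\mathbb E_t[D_U(w_t,v_t)]\ge D_U(w_t)$. For the second, the Cauchy-Schwarz inequality, (4), and the triangle inequality for the root mean square norm give

$$\mathbb E[e_t^Tz_t]\le\sigma\big(\mathbb E\|z_0+\dots+z_{t-1}\|^2\big)^{1/2}\,\delta_t\le\sigma(\delta_0+\dots+\delta_{t-1})\,\delta_t.$$

By (2) and $t_k\le m$, the third has expectation at most $-\frac\sigma2(t_k-1)\delta_t^2$. Summing over $t$, we obtain

$$\begin{aligned}\mathbb E[P(w_{t_k})-P(w_0)]+\frac12\sum_{t<t_k}\mathbb E[D_U(w_t)]&\le\sigma\sum_{s<t<t_k}\delta_s\delta_t-\frac\sigma2(t_k-1)\sum_{t<t_k}\delta_t^2\\&=-\frac\sigma2\sum_{s<t<t_k}(\delta_s-\delta_t)^2\le0.\end{aligned}$$

The equality holds because each index belongs to exactly $t_k-1$ pairs. □

As in [13], stationarity is measured by the generalized gradient mapping

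$$\mathcal G_{U^{-1}}(w)=U^{-1}\Big(w-\operatorname{prox}_R^{U^{-1}}\big(w-U\nabla F(w)\big)\Big).$$

**Theorem 3.2.** *Under Assumptions 1 and 2 and condition (2), the output of Algorithm 1 satisfies*

$$\mathbb E\Big[\|\mathcal G_{U_a^{-1}}(w_a)\|_{U_a}^2\Big]\le\mathbb E\big[D_{U_a}(w_a)\big]\le\frac{2\big(P(w^0)-P(w_*)\big)}{T}.\tag{7}$$

*In particular, (7) holds when $b\le n^{2/3}$, $m=\lfloor n/b\rfloor$ and $u_k^{\max}\le b^{3/2}/(3L_\Omega n)$. This is [13, Theorem 3.4] with the constant 6 replaced by 2.*

*Proof.* For the second inequality, sum Lemma 3.1 over $k$, use $P(\tilde w_K)\ge P(w_*)$, and divide by $T$.

For the first, let $Q(z)$ be the expression in braces in (5) with $g=\nabla F(w)$. It is 1-strongly convex for the norm $\|\cdot\|_{U^{-1}}$, and its minimizer is $\bar z=-U\mathcal G_{U^{-1}}(w)$. Therefore

$$D_U(w)=2\big(Q(0)-Q(\bar z)\big)\ge\|\bar z\|_{U^{-1}}^2=\|\mathcal G_{U^{-1}}(w)\|_U^2.$$

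The special case follows from (3). □

Under (2), the constant 2 cannot be lowered. Equality holds throughout (7) for $n=b=m=K=1$, $R=0$, $F(w)=\frac L2\|w\|^2$ and $U_0=\mathbb I_d/L$.

### 3.2. Linear convergence under the proximal PL inequality

The quantity written $\mathcal D_R(w,\nabla F(w),\mathbb I_d,1/\alpha)$ in [13] equals $D_{\alpha\mathbb I_d}(w)/\alpha$. Thus the proximal PL inequality with constant $\gamma>0$ reads

$$L\,D_{\mathbb I_d/L}(w)\ge2\gamma\big(P(w)-P(w_*)\big)\qquad\text{for all }w\in\operatorname{dom}R.\tag{8}$$

For such problems the method is restarted from its own output.

> **Algorithm 2** PL-VM-SVRG$(w^0,m,b,U_0)$ [13]
>
> For $s=0,\dots,S-1$, put $w^{s+1}=\text{VM-SVRG}(w^s,m,b,U_0)$.
>
> **Output:** $w^S$.

Because (7) already bounds $D$, the iterations need not be analyzed again.

**Theorem 3.3.** *Let Assumptions 1 and 2 and condition (2) hold, and let $U_k\succeq\underline\alpha\mathbb I_d$ for all $k$, where $\underline\alpha>0$.*

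*(i) The output of Algorithm 1 satisfies*

$$\mathbb E\Big[\frac1{\underline\alpha}D_{\underline\alpha\mathbb I_d}(w_a)\Big]\le\frac{2\big(P(w^0)-P(w_*)\big)}{\underline\alpha T}.$$

*(ii) If (8) holds and each call in Algorithm 2 takes $T\ge2/(\gamma\underline\alpha)$ inner steps, then*

$$\mathbb E\big[P(w^S)-P(w_*)\big]\le2^{-S}\big(P(w^0)-P(w_*)\big).$$

*Proof.* (i) We have $\|z\|_{U_a^{-1}}^2\le\|z\|^2/\underline\alpha$, so $D_{\underline\alpha\mathbb I_d}(w_a)\le D_{U_a}(w_a)$ by (5). Now apply (7).

(ii) Put $\lambda=\underline\alpha L$, which lies in $(0,1]$ by (2). For all $g$ and $z$, convexity of $R$ gives

$$g^T(\lambda z)+\frac{\|\lambda z\|^2}{2\underline\alpha}+R(w+\lambda z)-R(w)\le\lambda\Big(g^Tz+\frac L2\|z\|^2+R(w+z)-R(w)\Big).$$

Taking $g=\nabla F(w)$ and minimizing over $z$ yields $D_{\underline\alpha\mathbb I_d}(w)/\underline\alpha\ge L\,D_{\mathbb I_d/L}(w)$. Combine this with (8), and apply (i) to the call that starts at $w^s$. The result is

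$$\mathbb E\big[P(w^{s+1})-P(w_*)\big]\le\frac{\mathbb E[P(w^s)-P(w_*)]}{\gamma\underline\alpha T}\le\frac12\,\mathbb E\big[P(w^s)-P(w_*)\big].$$

Induction on $s$ finishes the proof. □

By (3), parts (i) and (ii) contain Theorems 3.7 and 3.8 of [13], and they allow $u_k^{\max}$ to be three times as large.

### 3.3. Comparisons with earlier proofs

Table 1 lists the devices used in each analysis. To make the stepsize conditions comparable, it takes $U_k=\eta\mathbb I_d$, $L_i=L$ and $q_i=1/n$, and writes $\rho=\eta L$. Each of the first three conditions implies the last.

TABLE 1. Analyses of proximal SVRG for nonconvex problems.

| Analysis | Stepsize condition | Lyapunov coefficients | Young splittings | Compares two proximal points |
|---|---|---|---|---|
| [8, Theorem 5] | $\rho<\frac12$, $\ \rho+4\rho^2m^2/b\le1$ | yes | yes | yes |
| [13, Theorem 3.4] | $\rho\le b^{3/2}/(3n)$, $\ b\le n^{2/3}$, $\ m=\lfloor n/b\rfloor$ | yes | yes | yes |
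| [7, Theorem 5], refining [6] | $\rho(1+2m/\sqrt b)\le1$ | no | yes | yes |
| Theorem 3.2 | $\rho(1+(m-1)/\sqrt b)\le1$ | no | no | no |

Jensen's inequality replaces the comparison of proximal points. The sum of squares replaces both the Lyapunov coefficients and the Young weights, so there is no auxiliary parameter to choose. Li and Li also treat inexact snapshot gradients and linear convergence without restarts. These lie outside the results of [13] and are not considered here.

A different route is taken for recursive estimators in [10], which builds on [2], and in [12]. It first bounds the sum of the squared step lengths. It then converts this into a stationarity bound, which requires estimating the gradient errors a second time. Lemma 3.1 needs no second pass, because keeping the subproblem value in (6) produces the stationarity measure directly.

## 4. Conclusion

The sublinear and linear convergence theorems for VM-SVRG follow from a single inequality for one outer iteration. Its proof combines smoothness, Jensen's inequality and the elementary variance bound, and ends with a sum of squares. The orders of complexity are those found in [13]. The sublinear constant is smaller, and condition (2) covers every mini-batch size and inner loop length, as well as nondiagonal metrics.
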